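# Paying Only for Hidden Models: Sharp Policy Regret for Multi-model Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider non-episodic reinforcement learning for nonlinear systems with continuous states and actions, in the three settings of Muehlebach, He and Jordan (2025). Their regret bounds charge for exploring the whole model class. We show that the leading terms depend only on the models that are hard to tell apart in closed loop.

For a finite class we determine the regret to first order. It equals $(c(f)+o(1))\ln N$, where $N$ is the horizon and $c(f)$ is the value of an explicit linear program, and no consistent algorithm does better. No excitation assumption is needed, and the regret is bounded unless a better model is hidden behind the true one. For general classes we replace the packing number by a hidden packing number, which can lower the exponent of $N$. For $p$ parameters and $d_u$ inputs we improve $\mathcal O(\sqrt{d_u(p+\ln N)N})$ to $\mathcal O(\sqrt{d_up_0N}+\ln^2N)$, where $p_0\le p$ is the nullity of the closed-loop Fisher information.

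## 1 Introduction

In online reinforcement learning, an unknown system must be controlled along a single trajectory. A feedback policy produces data only on its own graph. Two models that agree on this graph therefore look identical while the policy is applied, and separating them requires costly deviations. Every other difference between models is eventually revealed by the process noise.

Muehlebach et al. (2025) analyze three settings: a finite set of $m$ models separated by a constant $\Delta$ (S1), a general class with packing number $m(\epsilon)$ (S2), and a class with $p$ real parameters (S3). They combine posterior sampling with a predetermined excitation schedule, which pays for separating all candidates. We pay only for the hidden ones and obtain the following bounds.

| | Muehlebach et al. (2025) | This article |
|---|---|---|
| S1 | $\mathcal O(d_u(\ln N+\ln m)/\Delta)$ | $(c(f)+o(1))\ln N$, with a matching lower bound |
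| S2 | $\mathcal O(N\epsilon^2+d_u(\ln N+\ln m(\epsilon))/\epsilon^2)$ | $\mathcal O(N\epsilon^2+d_u\ln m_\kappa(\epsilon)/\epsilon^2+\ln N\,\ln(Nm(\epsilon/K)))$ |
| S3 | $\mathcal O(\sqrt{d_u(p+\ln N)N})$ | $\mathcal O(\sqrt{d_up_0N}+\ln^2N)$ |

Here $m_\kappa$ is the hidden packing number and $K$ is a constant. The article makes three contributions:

- In S1 we find the optimal coefficient of $\ln N$, and we give a condition for bounded regret. Candidate policies may destabilize the system, and persistence of excitation is not assumed.
- In S2 the excitation term involves only the hidden part of the class and has no $\ln N$. In an example with $\ln m(\epsilon)\asymp\epsilon^{-\alpha}$, the bound drops from $N^{(2+\alpha)/(4+\alpha)}$ to $\sqrt N$.
- In S3 the number of parameters is replaced by the number of hidden parameters. For linear systems with $d_x$ states, this turns $\sqrt{d_u(d_x^2+d_xd_u)N}$ into $\sqrt{d_u^2d_xN}$, the optimal scaling found by Simchowitz and Foster (2020).

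Exact logarithmic regret goes back to Lai and Robbins (1985). Agrawal et al. (1989) treat finite controlled Markov chains with finitely many parameters. Graves and Lai (1997) allow general state spaces, with finitely many control laws that each make the chain uniformly recurrent. Ergodic finite Markov decision processes are covered by Burnetas and Katehakis (1997) and Ok et al. (2018), and communicating ones by Boone and Maillard (2025) and Boone (2025). Our linear program and change-of-measure argument belong to this tradition, as does the observation that ergodicity makes waiting for a state free. These results do not apply when a wrong policy makes the cost grow exponentially, since rare errors can then dominate the expectation.

Closed-loop identifiability is a classical concern of adaptive control (Borkar and Varaiya, 1979). For linear systems, Simchowitz and Foster (2020) estimate visible and hidden directions at different rates, an idea that we carry over to general classes. Ziemann and Sandberg (2022) derive $\sqrt N$ lower bounds from a singular Fisher information. Liu (2026) locates the boundary between logarithmic and square-root regret for structured linear systems, with a criterion finer than $p_0=0$; see also Vignola et al. (2026). For nonlinear systems, Wang et al. (2025) obtain polylogarithmic regret under a nonsingular Fisher information, assuming resets and bounded dynamics. Li (2026) treats minimum-variance tracking without excitation.

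Our algorithms also borrow from other sources. Cycling through controllers until one is not falsified comes from switching control (Fu and Barmish, 1986; Safonov and Tsao, 1997). Estimation through local packings is due to Le Cam (1973) and Birgé (1983). Removing a logarithm by lowering the confidence level at fine scales is familiar from bandits (Audibert and Bubeck, 2009).

Sec. 2 states the problem, the algorithms and the results. Sec. 3 gives the assumptions and main arguments, and Sec. 4 concludes. The remaining proofs and the examples are in the appendix.

## 2 Problem formulation and summary

The system is
$$x_{k+1}=f(z_k)+n_k,\qquad z_k=(x_k,u_k)\in\mathbb R^{d_x}\times\mathbb R^{d_u},\qquad x_1=0,$$
with independent $n_k\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$. The unknown $f$ belongs to a known class $F$. Each $g\in F$ comes with a policy $\mu^g$, a steady-state cost $\gamma^g$, and a cost-to-go function $V^g\ge0$. For a stage cost $l\geq 0$ and $\gamma=\gamma^f$, the policy regret is
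$$R_N=\mathrm E\sum_{k=1}^Nl(z_k)-N\gamma .$$
The *Bellman gap* of $g$ is
$$\delta^g(z)=l(z)+\mathrm EV^g(g(z)+n)-V^g(x)-\gamma^g,$$
and $\delta^g_+$ denotes its positive part. We assume that $\delta^g\le0$ on the graph of $\mu^g$. We call $\mu^g$ *optimal* if also $\delta^g\ge0$ everywhere, which is the average-cost Bellman equation.

Let $\nu=\mathcal N(0,\sigma^2I/2)$. What the policy of $h$ reveals is measured by the seminorm
$$|g-g'|_h^2=\int|(g-g')(y,\mu^h(y))|^2\,\nu(\mathrm dy).$$
A model $g\ne h$ is *hidden* behind $h$ if $|g-h|_h=0$. A hidden model is *confusing* if $\gamma^g<\gamma^h$ and *harmless* otherwise. We write $\mathcal C(h)$ for the set of confusing models. Every $g\neq h$ that is not harmless is a *rival* of $h$.

**Setting S1.** Here $F$ has $m$ elements. Define
$$c(h)=2\sigma^2\max\Big\{\sum_{g\in\mathcal C(h)}\lambda_g:\ \lambda\ge0,\ \sum_{g\in\mathcal C(h)}\lambda_g|g(z)-h(z)|^2\le\delta^h_+(z)\ \text{ for all }z\Big\},\tag{1}$$
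with $c(h)=0$ if $\mathcal C(h)$ is empty.

A *probe* for $h$ is a pair $(\mathcal B,v)$ of a ball and an input offset. It is executed by applying $\mu^h$ until $x_k\in\mathcal B$ and then applying $\mu^h(x_k)+v$ once. We call this last step the *probe step*. Prop. 3.2 assigns to each $h$ a sequence of probes and integers $s_1\le s_2\le\cdots$.

> **Algorithm 1 (S1).** Set $Q_1=3$. In trial $t=1,2,\dots$, let $h$ be the next model of $F$ in a fixed cyclic order. Reset $Z^g=0$ for all $g$, and run the rounds $q=Q_t,Q_t+1,\dots$:
>
> 1. *Probe.* Continue along the sequence of $h$ until its first $s_q$ probes have been executed in this trial. At each probe step, add $(|x_{k+1}-g(z_k)|^2-|x_{k+1}-h(z_k)|^2)/(2\sigma^2)$ to $Z^g$.
> 2. *Test.* End the trial if $Z^g<q^4-q^3$ for a rival $g$. If $\mathcal C(h)\neq\emptyset$, also end it if $Z^g<q^2$ for a harmless $g$.
> 3. *Exploit.* Apply $\mu^h$ for $N_q=\lceil\exp(q^4-2q^3)\rceil$ steps.
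>
> During round $q$, the trial also ends as soon as $|x_{k+1}-h(z_k)|>q^3$ at any step, or a ball has not been reached after $q^7$ steps. If the trial ends in round $q$ at state $x$, set $Q_{t+1}=\max\{q+1,\lceil|x|^{1/3}\rceil\}$.

**Settings S2 and S3.** Here $F$ carries a distance $\|g-g'\|$, which in S3 is the distance between parameters. An $\epsilon$-packing is a subset with pairwise distances above $\epsilon$, and $m(\epsilon)$ is the largest size of one. The set
$$\mathcal H(h,g',\xi)=\{g\in F:\ \|g-h\|\le\xi,\ |g-g'|_h\le\kappa\xi\}$$
consists of the models near $h$ that $\mu^h$ barely separates from $g'$. The *hidden packing number* $m_\kappa(\epsilon)$ is the largest size of an $a\xi$-packing of such a set, over $\xi\in[\epsilon,\kappa]$ and $h,g'\in F$ with $\|g'-h\|\le\xi$. The constant $a\in(0,1/2]$ is given in (7) and does not depend on $\kappa$. Clearly $m_\kappa(\epsilon)\le m(a\epsilon)$.

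Below, $v_k\sim\mathcal N(0,\sigma_u^2I)$ is an independent excitation. A *fit* minimizes $\sum_k|x_{k+1}-g(z_k)|^2$, summed over the stage just completed.

> **Algorithm 2 (S2, S3).** Given $N,\epsilon,\kappa$, put $\xi_j=2^j\epsilon$. Obtain a coarse model $h_J$ from a start-up routine. For the levels $j=J,\dots,1$, with $h=h_j$:
>
> 1. *Observe.* Apply $\mu^h$ for $t_j$ steps. Fit $g'$ over a maximal $\beta\xi_j$-packing of $\{g:\|g-h\|\le\xi_j\}$.
> 2. *Excite.* Apply $\mu^h(x_k)+v_k$ for $T_j$ steps. Fit $h_{j-1}$ over a maximal $a\xi_j$-packing of $\mathcal H(h,g',\xi_j)$.
>
> Then apply $\mu^{h_0}$ until time $N$. If the start-up fails or $|x_k|>N$ at any time, switch permanently to a recovery routine. App. B specifies both routines and $J,\beta,t_j,T_j$.

Our results, whose assumptions are stated in Sec. 3, are the following.

**Theorem 2.1 (S1).** *Let $F$ be finite and let Ass. 1 hold.*

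*(a) Alg. 1, which does not use $N$, satisfies $R_N\le(c(f)+o(1))\ln N$ for every $f\in F$. If $\mathcal C(f)=\emptyset$, then $\sup_NR_N<\infty$.*

*(b) Suppose that all policies $\mu^g$ are optimal. Any algorithm whose regret is at most $N^{o(1)}$ on each model of $F$ satisfies $\liminf_N R_N/\ln N\ge c(f)$ for every $f\in F$.*

**Theorem 2.2 (S2).** *Let Ass. 1–4 hold and fix $\kappa>0$. There are $K,N_0,\epsilon_0>0$ such that, for $N\ge N_0$ and $1/N\le\epsilon\le\epsilon_0$, Alg. 2 satisfies*
$$R_N\le c_1N\epsilon^2+c_2\,\frac{d_u\ln m_\kappa(\epsilon)}{\epsilon^2}+K\ln(N)\,\ln\big(N\,m(\epsilon/K)\big).$$
*The constants $c_1,c_2$ are given in (3) and do not depend on $\kappa$.*

**Theorem 2.3 (S3).** *Let Ass. 1 and 3–5 hold, and let $p_0$ be the largest nullity of the closed-loop Fisher information (4). For suitable $\kappa,\epsilon$ and all large $N$, Alg. 2 satisfies*
$$R_N\le2\sqrt{c_1c_2\ln(1+4/a)\;d_u\,p_0\,N}+K\ln^2N .$$

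To compare Thm. 2.1 with the earlier bound, let $\mu^f$ be optimal. Muehlebach et al. (2025) assume that an excitation of variance $\sigma_u^2$ has expected Bellman gap at most $L_ud_u\sigma_u^2$. They also assume that it makes $\mathrm E|g-f|^2$ at least $\Delta\sigma_u^2$ on average over $M$ steps. Averaging the constraint in (1) over these steps gives
$$c(f)\le2\sigma^2L_ud_u/\Delta .$$
The coefficient of $\ln N$ in their Thm. 3.2 exceeds this value by a factor exponential in $M$. Moreover, $c(f)$ can be far smaller than this value, because only confusing models enter (1).

Thm. 2.1 also yields a dichotomy. Suppose that the policies are optimal and $\delta^f(x,u)\ge c'|u-\mu^f(x)|^2$ with $c'>0$. A hidden model satisfies $|g(z)-f(z)|\le2L|u-\mu^f(x)|$, where $L$ is the Lipschitz constant. Hence $c(f)>0$ whenever $\mathcal C(f)\ne\emptyset$. The optimal regret is therefore $\Theta(\ln N)$ if a confusing model exists, and bounded otherwise.

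The improvements concern the leading terms. Our remainders can be exponential in $m$, or in the size of a coarse cover of $F$. Muehlebach et al. (2025) state a remainder of order $\ln m$ under a normalized excitation condition, and we claim no improvement at short horizons. Under our assumptions an exponential remainder is unavoidable (Prop. C.1).

## 3 Summary of the analysis

Throughout, $C$ and $K$ are finite constants that may change between occurrences. They never depend on $N$, $\epsilon$, or a time, trial or round index.

### 3.1 Finite model set-up

**Assumption 1 (Bellman-type inequality).** The cost $l\geq 0$ is continuous, and $\underline L|x|^2-C\le l(x,u)\le C(1+|z|^2)$ with $\underline L>0$. For every $g\in F$:

- the maps $g$, $\mu^g$ and $\sqrt{V^g}$ are $L$-Lipschitz;
- the numbers $|g(0)|$, $|\mu^g(0)|$, $V^g(0)$ and $\gamma^g$ lie in $[0,C]$;
- $\delta^g(x,\mu^g(x))\le0$ for all $x$.

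A nonnegative function with a Lipschitz gradient has a Lipschitz square root, so the regularity required here is weaker than in Muehlebach et al. (2025). The lower bound on $l$ is an addition, which they use only for their bounds on the state. We impose the Bellman inequality on every candidate, since any of them may be the true model. Nothing is assumed about how $\mu^g$ performs on other models.

Two elementary facts are used throughout. First, $|x-y|^2\le2|x|^2+2|y|^2$ shows that for each $r$ there is $c_r>0$ with
$$\mathcal N(y,\sigma^2I)\ge c_r\,\nu\qquad\text{for all }|y|\le r.\tag{2}$$
Second, the state remains small as long as the model in use predicts well.

**Lemma 3.1.** *Under Ass. 1 there are $\rho<1$ and $\zeta>0$ such that the following holds for all $h\in F$. If $e_k\geq 0$ and $|x_{k+1}-h(x_k,\mu^h(x_k))|\le\zeta|x_k|+e_k$ for $s\le k<t$, then*
$$|x_t|\le C\Big(1+\rho^{t-s}|x_s|+\sum_{k=s}^{t-1}\rho^{t-1-k}e_k\Big).$$

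**Proof.** Put $V=V^h$, $U=\sqrt V$ and $y=h(x,\mu^h(x))$. Ass. 1 gives
$$0\le\mathrm EV(y+n)\le V(x)-\underline L|x|^2+C .$$
Hence $|x|\le C(1+U(x))$. Since $V(x)\le C(1+|x|^2)$, we also have $\mathrm EV(y+n)\le\rho_0^2V(x)+C$ for some $\rho_0<1$. By Jensen's inequality,
$$U(y)\le\mathrm EU(y+n)+L\,\mathrm E|n|\le\rho_0U(x)+C.$$
For small $\zeta$ it follows that $U(x_{k+1})\le\rho U(x_k)+C(1+e_k)$ with $\rho<1$. Unrolling this recursion proves the claim. ∎

For a probe $(\mathcal B,v)$ of $h$, write $z(x)=(x,\mu^h(x)+v)$. Its *price*, its *information* against $g$, and its *size* are, respectively,
$$\sup_{x\in\mathcal B}\delta^h_+(z(x)),\qquad\inf_{x\in\mathcal B}\frac{|(g-h)(z(x))|^2}{2\sigma^2},\qquad|v|+\frac1{\nu(\mathcal B)} .$$
Waiting carries no price, because the gap is nonpositive on the graph of $\mu^h$. This is why (1) contains no reachability constraint.

**Proposition 3.2.** *For each $h\in F$ there are a probe sequence and nondecreasing integers $s_q\le Cq^5$ such that the first $s_q$ probes have:*

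1. *sizes at most $Cq$;*
2. *total information at least $q^4$ against each rival and, if $\mathcal C(h)\ne\emptyset$, at least $2q^2$ against each harmless model;*
3. *total price $D^h_q\le(c(h)+o(1))q^4$.*

*If $\mathcal C(h)=\emptyset$, then all offsets vanish and $D_q^h=0$.*

**Proof.** See App. A.1, which uses the dual of (1). ∎

Let $\mathrm E_t$ and $\Pr_t$ be conditional on the history at the start of trial $t$. Let $\mathcal R_t$ be the sum of $l(z_k)-\gamma$ over the steps $k\le N$ of that trial. Set $Q_t=0$ if trial $t$ never starts. Finally, let $q_N$ be the least $q\ge3$ with $N_q\ge N$, so that $q_N^4/\ln N\to1$.

**Proposition 3.3.** *Every trial that starts satisfies*
$$\mathrm E_tQ_{t+1}^{18}\le CQ_t^{18},\qquad\mathrm E_t\mathcal R_t\le CQ_t^{18}+D^f_{q_N}\Pr\nolimits_t(\text{trial $t$ never ends}).$$
*If its model is $h=f$, then moreover $\mathrm E_tQ_{t+1}^{18}\le C$.*

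**Proof.** See App. A.2. ∎

A wrong trial thus inflates the relevant moment by at most a constant factor, and a correct trial resets it.

**Proof of Thm. 2.1(a).** Put $b_t=\mathrm EQ_t^{18}$, so that $b_{t+1}\le Cb_t$. Since $Q_t\ge t$ whenever trial $t$ starts, it starts with probability at most $b_t/t^{18}$. Hence $b_{t+1}\le Cb_t/t^{18}$ if trial $t$ uses $f$.

One of any $m$ consecutive trials uses $f$. Thus $b_{t+m}\le C^mt^{-18}b_t$, and $\sum_tb_t<\infty$. At most one trial starts and never ends, so
$$R_N\le D^f_{q_N}+C\sum_tb_t .$$
Both claims now follow from Prop. 3.2. ∎

The bound $\sum_t b_t<\infty$ also shows that the expected number of model switches is finite. Part (b) is proved in App. A.3.

### 3.2 Infinite cardinality

**Assumption 2.** The packing numbers of $F$ are finite, and $|g(z)-g'(z)|\le L\|g-g'\|(1+|z|)$ for all $g,g'\in F$ and all $z$.

This inequality holds for the supremum norm and the Lipschitz norm. Muehlebach et al. (2025) do not state it. We use it to ensure that nearby models have similar prediction errors.

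**Assumption 3 (persistence of excitation).** There are $M\in\mathbb N$ and $\sigma_u,c_e>0$ such that, for all $g,h\in F$ and every initial state, the inputs $u_k=\mu^h(x_k)+v_k$ give
$$\frac1M\sum_{k=1}^M\mathrm E|g(z_k)-f(z_k)|^2\ge c_e\sigma_u^2\|g-f\|^2 .$$

**Assumption 4 (certainty equivalence).** There are $\xi_*,L_\gamma,L_u>0$ with the following property. Whenever $\|h-f\|\le\xi_*$, some function $V$ with $0\le V(x)\le C(1+|x|^2)$ satisfies
$$\mathrm E[l(x,u)+V(f(x,u)+n)]\le V(x)+\gamma+L_\gamma\|h-f\|^2+L_ud_us^2$$
for all $x$, where $u\sim\mathcal N(\mu^h(x),s^2I)$ and $s\in\{0,\sigma_u\}$.

These are weaker forms of their Ass. 4 and 5. Excitation is needed at one level only and without normalization, and $V$ may depend on $h$. Alg. 2 is tuned with the constants of the assumptions.

Over $M$ excited steps, $(\sum_k|g(z_k)-f(z_k)|^2)^{1/2}$ is a $\Lambda$-Lipschitz function of the standardized noises. Here $\Lambda$ depends only on $L,M,\sigma,\sigma_u$. The constants of Thm. 2.2 are
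$$c_1=28L_\gamma,\qquad c_2=14\,\Sigma L_u/c_e,\qquad\text{where }\Sigma=32\sigma^2+4\Lambda^2.\tag{3}$$

Each level of Alg. 2 halves the model error $\xi$. Observation takes about $\ln m(\beta\xi)/\xi^2$ steps, but each step costs only $L_\gamma\xi^2$. The full packing number therefore enters without the factor $1/\epsilon^2$. Excited steps have constant cost, but they need only resolve the set $\mathcal H$. A mistake at scale $\xi$ leaves a final error of at most $3\xi$, so the finest levels may fail with constant probability. This removes $\ln N$ from the excitation term. App. B contains the full proof.

### 3.3 Parametric models

Let $F=\{f_\theta:\theta\in\Omega\}$ with $\Omega\subset\mathbb R^p$ compact. We identify models with their parameters.

**Assumption 5.** For $\theta$ in a neighborhood of the convex hull of $\Omega$, the Jacobian $\partial_\theta f_\theta(z)$ exists, is continuous in $(\theta,z)$, and has norm at most $L(1+|z|)$. The policy $\mu^\theta(x)$ is continuous in $\theta\in\Omega$.

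This implies Ass. 2. The closed-loop Fisher information, taken with respect to $\nu$, is
$$\mathcal I(\theta)=\int\big[(\partial_\theta f_\theta)^\top\partial_\theta f_\theta\big](y,\mu^\theta(y))\,\nu(\mathrm dy),\qquad p_0=\max_{\theta\in\Omega}\dim\ker\mathcal I(\theta).\tag{4}$$

**Proposition 3.4.** *For small enough $\kappa$ and all $\epsilon\le\kappa$, we have $m_\kappa(\epsilon)\le(1+4/a)^{p_0}$.*

**Proof.** For $p_0=p$ this is the usual volume bound, so let $p_0<p$. By dominated convergence, the map $(\theta',\theta)\mapsto(\partial_\theta f_{\theta'})(\cdot,\mu^\theta(\cdot))$ is continuous from the compact set $\operatorname{conv}\Omega\times\Omega$ into $L^2(\nu)$. Let $\omega$ be its modulus of continuity. In particular, $\mathcal I$ is continuous. Its $(p_0+1)$-th smallest eigenvalue is therefore at least some $\iota^2>0$ on $\Omega$.

Let $|\theta'-\theta|\le\xi\le\kappa$ and $\theta_1\in\mathcal H(\theta,\theta',\xi)$. Integrating the Jacobian from $\theta'$ to $\theta_1$ gives
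$$|\mathcal I(\theta)^{1/2}(\theta_1-\theta')|\le(\kappa+2\omega(\kappa))\,\xi .$$
Choose $\kappa$ with $\kappa+2\omega(\kappa)\le a\iota/4$. Let $\Pi$ project onto the span of $p_0$ lowest eigenvectors of $\mathcal I(\theta)$. Then $|(I-\Pi)(\theta_1-\theta')|\le a\xi/4$.

It follows that $\Pi$ maps any $a\xi$-packing of $\mathcal H(\theta,\theta',\xi)$ injectively to an $(a\xi/2)$-packing of a $p_0$-dimensional ball of radius $\xi$. The volume bound finishes the proof. ∎

**Proof of Thm. 2.3.** For $\epsilon\ge1/N$, the volume bound gives $\ln m(\epsilon/K)=\mathcal O(\ln N)$. Insert this and Prop. 3.4 in Thm. 2.2. Take $\epsilon^4=c_2d_up_0\ln(1+4/a)/(c_1N)$ if $p_0\ge1$, and $\epsilon=1/N$ if $p_0=0$. ∎

## 4 Conclusion

In all three settings, the leading cost of exploration comes from the models that the closed loop conceals. For finite classes this principle gives the exact first-order regret. For general and parametric classes it gives smaller complexity measures than the packing number and the parameter count.

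Three questions remain open: matching lower bounds for each individual class in S2 and S3, a version of Alg. 2 that does not need the horizon, and efficient computation of the probes and packings.

## A Details of Sec. 3.1

### A.1 Proof of Prop. 3.2

For $y\in\mathbb R^{\mathcal C(h)}$, let
$$\varphi(y)=\inf\Big\{\sum_iw_i\,\delta_+^h(z^i):\ \sum_iw_i|(g-h)(z^i)|^2\ge y_g\ \text{ for all }g\in\mathcal C(h)\Big\},$$
where the infimum is over finite sums with $w_i\ge0$. The function $\varphi$ is finite, because each $g$ differs from $h$ somewhere. It is also sublinear and nondecreasing.

A subgradient $\lambda$ at $y^*=2\sigma^2\mathbf 1$ is therefore nonnegative and satisfies $\lambda^\top y\le\varphi(y)$ for all $y$, with equality at $y^*$. Taking $y_g=|(g-h)(z)|^2$ shows that $\lambda$ is feasible in (1). Conversely, every feasible $\lambda$ satisfies $\lambda^\top y^*\le\varphi(y^*)$. Hence the maximum in (1) is attained and equals $\varphi(y^*)$.

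Fix an integer $r\ge1$ and take a nearly optimal sum for $y^*$. For each rival $g$ that is not hidden, add a point of the graph of $\mu^h$ where $g\ne h$, with enough weight to meet the same constraint. Multiply all weights by a large factor and round up. Replace each point $(x,u)$ by that many copies of a probe with a small ball around $x$ and offset $u-\mu^h(x)$. The added probes have zero offset and zero price.

By continuity, this gives a finite list $P_r$ and a number $y_r\ge1$ such that $P_r$ has information at least $y_r$ against each rival and price at most $(c(h)+1/r)y_r$. Let also $P_0$ be a finite list with information at least $1$ against each harmless model. If $\mathcal C(h)=\emptyset$, let $P_0$ be empty and let $P_r$ contain only the added probes.

Choose $r(q)\to\infty$ so slowly that $y_{r(q)}$, the length of $P_{r(q)}$ and the sizes of its probes are at most $Cq$. The $q$-th batch consists of $\lceil(q^4-(q-1)^4)/y_{r(q)}\rceil$ copies of $P_{r(q)}$ and $4q$ copies of $P_0$. Its length is at most $Cq^4$, and its price is at most
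$$\big(c(h)+1/r(q)\big)\big(q^4-(q-1)^4\big)+Cq .$$
Concatenate the batches, and let $s_q$ be the total length of the first $q$. Summing over batches gives all the claims. ∎

### A.2 Proof of Prop. 3.3

We use Ville's inequality: a nonnegative supermartingale started at $1$ reaches $e^y$ with probability at most $e^{-y}$. Let $\bar q\le\infty$ be the last round of the trial.

**Bounds for every trial.** The trial starts at a state of norm at most $Q_t^3$. Before any step of round $q$, all its residuals were at most $q^3$ and all its offsets at most $Cq$. Lemma 3.1 therefore gives, whatever the true model,
$$|z_k|\le Cq^3,\qquad l(z_k)+V^h(x_k)\le Cq^6\qquad\text{at every step of round }q.\tag{5}$$
Probing in round $q$ takes at most $s_q(q^7+1)\le Cq^{12}$ steps, and so costs at most $Cq^{18}$.

If $k$ is the last step of the trial, then $|x_{k+1}|\le C\bar q^3+|n_k|$. Hence
$$Q_{t+1}^{18}\le C\bar q^{18}+C|n_k|^6\,\mathbf 1\{|n_k|>\bar q^3\}.$$
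Bound the second term by its sum over all steps of all rounds. The expectation of this sum is at most $C\sum_q(Cq^{12}+N_q)\,\mathrm E[|n|^6;|n|>q^3]$, which is finite. Thus
$$\mathrm E_tQ_{t+1}^{18}\le C+C\,\mathrm E_t[\bar q^{18};\ \bar q<\infty].\tag{6}$$

**Case 1: either $h=f$, or $\mathcal C(h)=\emptyset$ and $f$ is harmless for $h$.** In the second situation all inputs lie on the graph of $\mu^h$. In both, the trial evolves as if $h$ were true, and $\gamma^h\le\gamma$. There are three ways for it to end in round $q$.

*A large residual.* This has probability at most $(Cq^{12}+N_q)\Pr(|n|>q^3)$.

*A long wait.* Let $\tau\ge0$ be the hitting time of $\mathcal B$ for the chain $y_{i+1}=h(y_i,\mu^h(y_i))+n_i$. For a suitable $r$, Ass. 1 gives
$$\mathrm E[V^h(y_{i+1})\mid y_i]\le V^h(y_i)-1+C\,\mathbf 1\{|y_i|\le r\}.$$
By (2),
$$1\ge\sum_i\Pr(\tau=i+1)\ge c_r\,\nu(\mathcal B)\sum_i\Pr(i<\tau,\ |y_i|\le r).$$
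Summing the drift inequality up to $\tau$ gives $\mathrm E\tau\le V^h(y_0)+C/\nu(\mathcal B)$. This is at most $Cq^6$ from any state allowed by (5). By Markov's inequality, a wait survives each further $2Cq^6$ steps with conditional probability at most $1/2$. A long wait in round $q$ thus has probability at most $s_q2^{-\lfloor q/C\rfloor}$.

*A failed test.* An increment of $Z^g$ is conditionally $\mathcal N(i_k,2i_k)$, with $i_k=|(g-h)(z_k)|^2/(2\sigma^2)$. So $\exp(-sZ^g+s(1-s)\sum i_k)$ is a martingale, where the sum is over probe steps. For $0<y<I_0$, Ville's inequality with $s=(I_0-y)/(2I_0)$ gives
$$\Pr\nolimits_t\Big(\text{at some time }Z^g<y\text{ and }\sum i_k\ge I_0\Big)\le\exp\Big(-\frac{(I_0-y)^2}{4I_0}\Big).$$
By Prop. 3.2, we may take $(I_0,y)=(q^4,q^4-q^3)$ for rivals and $(2q^2,q^2)$ for tested harmless models. The test fails with probability at most $me^{-q^2/8}$.

Together, these bounds give $\Pr_t(\bar q=q)\le Ce^{-q/C}$. By (6), $\mathrm E_tQ_{t+1}^{18}\le C$.

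Let $q'$ be the last round in which a step is taken by time $N$. The gap $\delta^h$ is nonpositive outside probe steps. Telescoping $V^h$ up to the end of the trial or time $N$, which is a bounded stopping time, gives
$$\mathrm E_t\mathcal R_t\le CQ_t^6+\mathrm E_tD^h_{q'}.$$
The last term vanishes if $h\ne f$.

Suppose $h=f$. If the trial ends, then $q'<Q_{t+1}$. In any case $q'\le\max\{Q_t,q_N\}$, because $q'>Q_t$ forces $N_{q'-1}<N$. Therefore
$$D^f_{q'}\le C(Q_t^4+Q_{t+1}^4)+D^f_{q_N}\mathbf 1\{\bar q=\infty\},$$
which proves the regret bound in Case 1.

**Case 2: all other trials.** Now $f\neq h$ takes part in the test, and $\exp(Z^f)$ is a likelihood-ratio martingale. Since $q^4-q^3\ge q^2$, the test of round $q$ is passed with probability at most $e^{-q^2}$. A round $q>Q_t$ is thus entered with probability at most $e^{-(q-1)^2}$. By (5) and (6), both $\mathrm E_tQ_{t+1}^{18}$ and the expected cost of all probing are at most $CQ_t^{18}$.

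It remains to treat exploitation. If $f$ is a rival of $h$, the test of round $q$ is passed with probability at most $e^{-(q^4-q^3)}$. The expected cost of exploitation is then at most
$$\sum_qe^{-(q^4-q^3)}N_q\,Cq^6\le C .$$
If $f$ is harmless, then $f=h$ on the graph of $\mu^h$ and $\gamma^h\le\gamma$. Telescoping $V^h$ shows that exploitation in round $q$ has conditional expected regret at most $Cq^6$. The total is at most $\sum_qe^{-q^2}Cq^6\le C$. ∎

### A.3 Proof of Thm. 2.1(b)

Fix $g\in F$ and work first with $g$ as the true model. Write $V=V^g$, and put $G_n^g=\mathrm E_g\sum_{k\le n}\delta^g(z_k)$, which is nonnegative and nondecreasing. Finite regret implies that all states have finite second moments. Telescoping gives
$$R_n=G^g_n+V(0)-\mathrm E_gV(x_{n+1}).$$

**Removing the terminal term.** Let $t\le N$ be the last index with $\mathrm E_gl(z_t)\le\gamma^g+1$, or $t=1$ if there is none. Then $\mathrm E_gV(x_t)\le C$ by Ass. 1, so
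$$R_N\ge R_{t-1}-\gamma^g+(N-t)\ge G^g_{t-1}-C+(N-t).$$
In particular, $R_N\ge-C$ and $N-t=o(N)$. For large $N$ this gives $G^g_{\lfloor N/2\rfloor}\le R_N+C$. Consequently $G^g_n\le n^{o(1)}$ and $\mathrm E_gV(x_{n+1})\le G^g_n+C$.

**Concentration of the cost.** Pathwise,
$$\sum_{k\le n}(l(z_k)-\gamma^g)=\sum_{k\le n}\delta^g(z_k)+V(0)-V(x_{n+1})+\mathcal M_n,$$
where $\mathcal M_n$ is the martingale with increments $V(x_{k+1})-\mathrm E_g[V(x_{k+1})\mid z_k]$. Since $\sqrt V$ is Lipschitz,
$$\operatorname{Var}V(y+n_k)\le C(1+|y|^2)\le C\,\mathrm E(1+|y+n_k|^2).$$
The lower bound on $l$ then gives $\mathrm E_g\mathcal M_n^2=\mathcal O(n)$. By the inequalities of Markov and Chebyshev, for each $\eta>0$,
$$\Pr\nolimits_g\Big(\Big|\sum_{k\le n}l(z_k)-n\gamma^g\Big|\ge\eta n\Big)\le n^{-1+o(1)} .$$

**Change of measure.** Let $g\in\mathcal C(f)$ and $A_n=\{\sum_{k\le n}l(z_k)\ge n(\gamma^f+\gamma^g)/2\}$. The previous bound gives $\Pr_f(A_n)\to1$ and $\Pr_g(A_n)\le n^{-1+o(1)}$. The chain rule and data processing for relative entropy yield
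$$\frac1{2\sigma^2}\,\mathrm E_f\sum_{k\le n}|(g-f)(z_k)|^2\ge\Pr\nolimits_f(A_n)\ln\frac1{\Pr_g(A_n)}-\ln2\ge(1-o(1))\ln n .$$
Multiply by $2\sigma^2\lambda_g$, with $\lambda$ optimal in (1), and sum over $g$. This gives $G_n^f\ge(c(f)-o(1))\ln n$. Since $R_N\ge G^f_{\lfloor N/2\rfloor}-C$ under $f$, the claim follows. ∎

## B Details of Sec. 3.2

### B.1 An estimation lemma

Consider a stage of fixed length, a finite set $G$ of models chosen before it, and some $g_0\in G$. Let $\hat g$ be the fit over $G$, and put $S(g)=\sum_k|(g-f)(z_k)|^2$.

**Lemma B.1.** *Suppose that $S(g)=\sum_iX_i(g)^2$, where $X_i(g)$ is adapted to a filtration $(\mathcal G_i)$. Suppose that, given $\mathcal G_{i-1}$, each $X_i(g)$ is a $\Lambda$-Lipschitz function of a standard Gaussian vector. Put $\bar S(g)=\sum_i\mathrm E[X_i(g)^2\mid\mathcal G_{i-1}]$. With probability at least $1-3\eta$,*
$$\bar S(\hat g)\le6S(g_0)+(32\sigma^2+4\Lambda^2)\ln(|G|/\eta).$$

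**Proof.** Let $y=\ln(|G|/\eta)$ and $Y(g)=\sum_kn_k^\top(g-f)(z_k)$. The variables $\exp((\pm Y(g)-S(g)/4)/(2\sigma^2))$ have mean one. Hence, with probability at least $1-2\eta$,
$$|Y(g)|\le S(g)/4+2\sigma^2y\qquad\text{for all }g\in G.$$
The fit minimizes $S(g)-2Y(g)$, so on this event $S(\hat g)\le3S(g_0)+16\sigma^2y$.

Next we use Herbst's argument (see Boucheron et al., 2013). Let $X$ be a $\Lambda$-Lipschitz function of a standard Gaussian vector, and put $\psi(s)=\ln\mathrm Ee^{-sX^2}$ for $s>0$. The Gaussian logarithmic Sobolev inequality $\operatorname{Ent}(\phi^2)\le2\mathrm E|\nabla\phi|^2$, applied to $\phi=e^{-sX^2/2}$, gives
$$s\psi'-\psi\le-2\Lambda^2s^2\psi'.$$
Thus $(1/s+2\Lambda^2)\psi(s)$ is nonincreasing. Its limit at $0$ is $-\mathrm EX^2$, so $\psi(1/(2\Lambda^2))\le-\mathrm EX^2/(4\Lambda^2)$.

Applying this conditionally shows that $\exp((\bar S(g)-2S(g))/(4\Lambda^2))$ has mean at most one. With probability at least $1-\eta$, therefore, $\bar S(g)\le2S(g)+4\Lambda^2y$ for all $g\in G$. Combining the two events proves the lemma. ∎

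### B.2 Start-up, recovery and parameters

Draw $v_k$ at every step, whether or not it is used. Put
$$W_k=(1+|z_k|)^2,\qquad w_k=1+|n_k|^2+|v_k|^2,\qquad\bar w=\mathrm Ew_k .$$
Suppose that $\mu^h$ is applied on the time interval $[s,t]$, with or without excitation, and that $\|h-f\|\le\xi_*$. After decreasing $\xi_*$, Ass. 2 allows us to use Lemma 3.1 with $e_k=C\sqrt{w_k}$. By the Cauchy–Schwarz inequality, there is a constant $C_1$ with
$$|x_{t+1}|^2\le C\Big(\rho^{t+1-s}|x_s|^2+\max_{k\le t}w_k\Big),\qquad\sum_{k=s}^tW_k\le C_1\Big(|x_s|^2+\sum_{k=s}^tw_k\Big).$$
We call these the *stability bounds*, and define
$$\bar W=3C_1\bar w,\qquad a^2=\min\Big\{\frac14,\ \frac{c_e\sigma_u^2}{48L^2\bar W}\Big\}.\tag{7}$$

An *attempt* with model $h$ and budget $b$, started at time $s$, applies $\mu^h(x_k)+v_k$. It is aborted after the first step $t$ with $\sum_{k=s}^tW_k>C_1(|x_s|^2+b)$. If $\|h-f\|\le\xi_*$, it is not aborted as long as $\sum_{k=s}^t w_k\le b$. For arbitrary $h$, Lipschitz continuity controls the last step, so an attempt occupying $[s,t]$ satisfies
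$$\sum_{k=s}^tW_k+|x_{t+1}|^2\le C\Big(|x_s|^2+b+\max_{k\le t}w_k\Big).\tag{8}$$

Fix a $\xi_*$-cover $h^1,\dots,h^I$ of $F$. The two routines are as follows.

- *Start-up.* Attempt $h^1,\dots,h^I$ in turn with budget $3\bar wt_0$, until one runs for $t_0$ steps without being aborted. Use these steps to fit $h_J$ over a fixed finite $\beta_0$-cover $G_0$ of $F$. The start-up fails if all attempts are aborted.
- *Recovery.* Attempt $h^1,\dots,h^I$ cyclically and without a time limit, giving the $i$-th attempt the budget $2^i$.

Let $\epsilon_0=\min\{1,\kappa,\xi_*/3\}$, and let $J$ be the largest integer with $\xi_J\le\epsilon_0$. Then $0\le J\le\log_2N$. Set
$$\ell_N=K_1\ln N,\qquad t_0=M\lceil K_2\ell_N\rceil,\qquad\ell=t_0+\ln m(\beta\epsilon),\qquad t_j=\lceil K_3\ell/\xi_j^2\rceil\quad(j\geq1).$$
If $m_\kappa(\epsilon)=1$, let $T_j=0$. Otherwise, let $T_j$ be the least multiple of $M$ above
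$$K_3t_0+\frac{8\Sigma\ln(8^jm_\kappa(\epsilon))}{c_e\sigma_u^2\xi_j^2}.$$
The constants $K_1,\beta_0,K_2,\beta,K_3,N_0$ are fixed in this order below. Fixing the packings in advance leaves finitely many possible estimates, so all choices are measurable.

### B.3 Proof of Thm. 2.2

**Step 1: a bound on every path.** Let $\Xi=\sum_{k\le N}w_k\ge N$. Before any switch to recovery, $|x_k|\le N$. The cost up to the switch, and the squared state at the switch, are therefore at most $C\Xi^3$.

A recovery attempt with $\|h-f\|\le\xi_*$ and budget at least $\Xi$ is not aborted by time $N$. Hence there are at most $\log_2\Xi+I+1$ attempts. Iterating (8) gives
$$\sum_{k\le N}l(z_k)\le K\,\Xi^{r},$$
where $r\geq 1$ depends only on the constant in (8). Moreover, $\mathrm E\,\Xi^{2r}\le KN^{2r}$. Set $K_1=2r+3$. By Cauchy–Schwarz, an event of probability at most $KN^2e^{-\ell_N}$ contributes at most $K$ to the expected cost.

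In Steps 2–5 we analyze the algorithm with the rule "$|x_k|>N$" switched off. Step 6 restores it.

**Step 2: start-up.** For small $s>0$ we have $\mathrm Ee^{s(w_k-2\bar w)}\le1$. Take $K_2\ge\max\{1,1/s\}$. By Chernoff's bound, the event
$$\mathcal E=\Big\{\sum_{k\in\mathcal J}w_k\le2\bar w|\mathcal J|+t_0\ \text{ for all intervals }\mathcal J\subset[1,N]\Big\}$$
has probability at least $1-N^2e^{-\ell_N}$.

On $\mathcal E$ some attempt is completed. By (8), the sum of $W_k$ over the start-up plus the squared final state is at most $K_0t_0$, where $K_0$ does not depend on $K_2$.

Apply Lemma B.1 with $\eta=e^{-\ell_N}$ and blocks of $M$ steps to each attempt, continued virtually for $t_0$ steps. By Ass. 2 and 3, on $\mathcal E$ and outside an event of probability $3Ie^{-\ell_N}$,
$$c_e\sigma_u^2t_0\|h_J-f\|^2\le6L^2\beta_0^2K_0t_0+\Sigma(\ell_N+\ln|G_0|).$$
Choose $\beta_0$ small and then $K_2$ large, so that this implies $\|h_J-f\|\le\epsilon_0/2\le\xi_J$.

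Let $A$ be the event that the start-up is completed, obeys the bound $K_0t_0$, and returns such an $h_J$. It is determined at the end of the start-up, and $\Pr(\mathcal E\setminus A)\le3Ie^{-\ell_N}$.

**Step 3: stability.** By construction $\|h_{j-1}-h_j\|\le\xi_j$, whatever the data. Therefore
$$\|h_j-f\|\le\xi_j\quad\Longrightarrow\quad\|h_i-f\|\le3\xi_j\ \text{ for all }i\le j.\tag{9}$$
On $A$, all subsequent models are thus within $\xi_*$ of $f$.

Every nonempty stage of a level has length at least $K_3t_0$. For large $N$, the first stability bound shows that such a stage at least halves the squared state, up to an additive $C\max_{i\le N}w_i$. Hence, on $A$,
$$|x_k|^2\le K\Big(t_0+\max_{i\le N}w_i\Big)\qquad\text{for all }k\le N,\tag{10}$$
with $K$ independent of $K_3\geq 1$. On $\mathcal E$ the right-hand side is at most $Kt_0$. For large $K_3$, the second stability bound then shows that, on $A\cap\mathcal E$, each stage of length $T$ completed by time $N$ satisfies
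$$\sum_kW_k\le\bar WT.\tag{11}$$

**Step 4: one level.** Say that level $j$ *fails* if it is completed by time $N$, $\|h_j-f\|\le\xi_j$, and $\|h_{j-1}-f\|>\xi_{j-1}$. Work on $A\cap\mathcal E$, and suppose that $h=h_j$ satisfies $\|h-f\|\le\xi_j$.

For the observation stage, use Lemma B.1 with single steps, conditioning step $k$ on the history up to $z_{k-1}$. The variable $|(g-f)(x_k,\mu^h(x_k))|$ is a Lipschitz function of $n_{k-1}$, with a constant independent of $g$ and $h$. By (11), at least $t_j/2$ steps have a predecessor in the stage with $W_{k-1}\le4\bar W$. So (2) gives $\bar S(g)\ge c't_j|g-f|_h^2$ for a constant $c'>0$.

A maximal packing is a cover. Outside an event of probability $3e^{-\ell_N}$, the lemma therefore gives
$$c't_j|g'-f|_h^2\le6L^2\beta^2\xi_j^2\bar Wt_j+C\ell .$$
Choose $\beta\le a$ small and $K_3$ large, so that this implies $|g'-f|_h\le\kappa\xi_j$. Then $f\in\mathcal H(h,g',\xi_j)$.

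The packing used in the excitation stage now contains a model within $a\xi_j\le\xi_{j-1}$ of $f$, and it has at most $m_\kappa(\epsilon)$ elements. If $m_\kappa(\epsilon)=1$, this model is $h_{j-1}$. Otherwise, apply Lemma B.1 with blocks of $M$ steps and $\eta=8^{-j}$:
$$c_e\sigma_u^2T_j\|h_{j-1}-f\|^2\le6L^2a^2\xi_j^2\bar WT_j+\Sigma\ln(8^jm_\kappa(\epsilon)).$$
By (7) and the choice of $T_j$, this gives $\|h_{j-1}-f\|^2\le\xi_j^2/8+\xi_j^2/8=\xi_{j-1}^2$. Thus
$$\Pr(A\cap\mathcal E\cap\{\text{level }j\text{ fails}\})\le3\cdot8^{-j}+3e^{-\ell_N}.$$

**Step 5: regret on $A$.** Let $Y=9\xi_j^2$ if $j$ is the first level to fail, and $Y=0$ if none does. By (9), each $h_j$ used on $A$ by time $N$ satisfies $\|h_j-f\|^2\le\xi_j^2+Y$. Step 4 and the bound on $\Pr(\mathcal E^c)$ give
$$\mathrm E[Y\mathbf 1_A]\le27\epsilon^2\sum_{j\ge1}4^j8^{-j}+K/N=27\epsilon^2+K/N .$$

Telescope Ass. 4 over each stage, conditionally on its start and truncated at time $N$. By (10) and $\mathrm E\max_{i\le N}w_i\le C\ln N$, each boundary term contributes at most $Kt_0$. So does the start-up. Hence
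$$\mathrm E\Big[\mathbf 1_A\sum_{k\le N}l(z_k)\Big]\le N\gamma+28L_\gamma N\epsilon^2+K(J+1)t_0+L_\gamma\sum_{j=1}^J(t_j+T_j)\xi_j^2+L_ud_u\sigma_u^2\sum_{j=1}^JT_j .$$

Since $m_\kappa(\epsilon)\le m(\beta\epsilon)$, each term $(t_j+T_j)\xi_j^2$ is at most $K\ell$. The last sum vanishes if $m_\kappa(\epsilon)=1$. Otherwise $\ln(8^jm_\kappa(\epsilon))\le(3j+1)\ln m_\kappa(\epsilon)$ and $\sum_{j\geq1}(3j+1)4^{-j}=5/3$, so
$$\sigma_u^2\sum_{j=1}^JT_j\le KJt_0+\frac{40}3\cdot\frac{\Sigma\ln m_\kappa(\epsilon)}{c_e\epsilon^2}.$$
As $(J+1)\ell\le K\ln(N)\ln(Nm(\beta\epsilon))$, the excess over $N\gamma$ is at most the bound of the theorem.

**Step 6: restoring the switch.** On $A\cap\mathcal E$, (10) gives $|x_k|^2\le K\ln N<N^2$ for large $N$. The actual algorithm therefore agrees with the analyzed one on this event. Costs are nonnegative, so Step 5 bounds its expected cost there. The complement has probability at most $KN^2e^{-\ell_N}$, and by Step 1 it contributes at most $K$. ∎

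## C Examples

### C.1 Linear dynamics

Let $f(x,u)=Ax+Bu$ range over a compact set of stabilizable systems. Let $l=x^\top Qx+u^\top Ru$ with $Q,R\succ0$, and use the optimal policies. With $P$ the Riccati solution and $\Gamma=R+B^\top PB$,
$$\delta^f(x,u)=(u-\mu^f(x))^\top\Gamma(u-\mu^f(x)).$$
A hidden model satisfies $(g-f)(z)=(B^g-B)(u-\mu^f(x))$. In S1, (1) is therefore the semidefinite program
$$c(f)=2\sigma^2\max\Big\{\sum_{g\in\mathcal C(f)}\lambda_g:\ \lambda\geq0,\ \sum_{g\in\mathcal C(f)}\lambda_g(B^g-B)^\top(B^g-B)\preceq\Gamma\Big\}.$$
For a single confusing model, $c(f)=2\sigma^2/\|(B^g-B)\Gamma^{-1/2}\|_{\mathrm{op}}^2$.

In S3, take $\theta=(A,B)$ and write $\mu^h(x)=\mathsf K^hx$. Ass. 1 and 5 hold by continuity of the Riccati solution. Ass. 3 holds with $M=2$: for $g-f=(\tilde A,\tilde B)$, the second step contributes at least
$$\sigma^2|\tilde A+\tilde B\mathsf K^h|_F^2+\sigma_u^2|\tilde B|_F^2.$$
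Ass. 4 holds with the cost-to-go of $\mu^h$ on $f$, because the excess average cost of $\mu^h$ is $\mathcal O(\|h-f\|^2)$ (Mania et al., 2019).

The kernel of $\mathcal I(\theta)$ is $\{\tilde A=-\tilde B\mathsf K^\theta\}$. Thus $p_0=d_xd_u$, while $p=d_x^2+d_xd_u$. Up to system constants and the factor $\sqrt{\ln(1+4/a)}$, the leading term of Thm. 2.3 is $\sqrt{d_u^2d_xN}$.

### C.2 A smaller exponent in S2

Let $0<\alpha<1$. Let $\Phi$ be a uniformly bounded and uniformly Lipschitz set of functions on $\mathbb R$ with log-packing number of order $\epsilon^{-\alpha}$. Suppose that the supremum distance and the $L^2(\nu)$ distance are equivalent on $\Phi$.

Such a set can be built by summing over scales $j\ge1$. At scale $j$, place about $D^{\alpha j}$ disjoint tents of height $D^{-j}$ on $[0,1]$, and switch them on or off by a word of a Gilbert–Varshamov code. For large $D$, the first scale at which two functions differ determines both distances up to constants.

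Take $f(x,u)=\phi(x)+bu$ with $\phi\in\Phi$ and $b\in[1,2]$. Use the norm $\sup|\phi|+|b|$, the policy $\mu=-\phi/b$, and $l=V=x^2$, so that $\gamma=\sigma^2$. Ass. 1, 2 and 4 follow by direct computation. The equivalence of distances gives
$$\|g-g'\|\le C\big(|g-g'|_h+|b-b'|\big).$$
Together with (2), this yields Ass. 3 with $M=2$.

It also shows that two models in $\mathcal H(h,g',\xi)$ whose gains differ by at most $\kappa\xi$ are within $3C\kappa\xi$ of each other. For small $\kappa$, therefore, $m_\kappa(\epsilon)\le2/\kappa+1$. With $\epsilon=N^{-1/4}$, Thm. 2.2 gives $R_N=\mathcal O(\sqrt N)$. By comparison, the minimum of $N\epsilon^2+\ln m(\epsilon)/\epsilon^2$ has order $N^{(2+\alpha)/(4+\alpha)}$.

### C.3 The remainder can be exponential

**Proposition C.1.** *For $m\ge4$ there is a class of $m$ models, with $d_x=1$, $d_u=2m$ and $\sigma=1$, that satisfies Ass. 1 with absolute constants. For every state, every candidate policy and every $\sigma_u>0$, one excited step gives $\mathrm E|f^i-f^j|^2\ge\sigma_u^2/(4m^5)$ for $i\ne j$. Yet for every algorithm and every $N>m/4$, some model has $R_N\ge2^{m/2-5}-2$.*

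**Proof.** For $y\in\mathbb R^m$, put
$$\phi_i(y)=\operatorname{sign}(y_i)\Big(|y_i|-\max_{j\ne i}|y_j|\Big)_+ .$$
At most one $\phi_i(y)$ is nonzero. Write $u=(u',u'')$ and set
$$f^i(x,u)=2x+\phi_i(u')+\phi_i(u''),\qquad\mu^i(x)=(-2xe_i,0),\qquad l=V^i=x^2,\qquad\gamma^i=1 .$$
Then Ass. 1 holds.

The excitation of $u''$ alone gives $f^i-f^j$ the variance $(2\sigma_u^2/m)\,\mathrm EG^2$. Here $G$ is the gap between the two largest absolute coordinates of a standard Gaussian vector in $\mathbb R^m$. A union bound over pairs gives $\Pr(G\le s)\le m^2s$. So $\mathrm EG^2\ge1/(8m^4)$, which proves the separation.

Now run the algorithm on the system $x_{j+1}=2x_j+n_j$, and let $k=\lfloor m/4\rfloor+1$. Before time $k$, at most $m/2$ indices $i$ ever have $\phi_i(u')\ne0$ or $\phi_i(u'')\ne0$. For every other index, the trajectory under $f^i$ with the same randomness is identical up to $x_k$. Therefore
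$$\frac1m\sum_i\mathrm E_{f^i}x_k^2\ge\frac12\,4^{k-2}\ge2^{m/2-5}.$$
Every step after the first has expected cost at least $1$, and the claim follows. ∎
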